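# How Much Data Does a Source Map Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Source learning uses a model to distribute temporal difference (TD) errors, and can reach the true values even when the model is wrong. The known convergence conditions, however, can require a number of samples per state that grows linearly with the number of states. This paper determines how many are needed, up to logarithms, when a tabular model is estimated once and then frozen. Let there be $n$ state–action pairs, $N$ samples from each, and horizon $H=1/(1-\gamma)\ge2$.

For evaluation, with state frequencies fixed before sampling, $N=O(H\log(nH))$ suffices with high probability, while with $cH\log n$ samples the expected iterates can diverge. For control, with rewards fixed before sampling, we study the synchronous method, known as operator splitting value iteration. With $N=H^2\,\mathrm{polylog}(nH)$ and high probability, it converges from every initial value, at a rate independent of $H$ after a polylogarithmic transient. The exponent 2 cannot be lowered. If the initial value and target accuracy are also fixed before sampling, $\tilde O(H)$ samples suffice for control too.

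## 1 Introduction

A few walks through a new city are enough to draw a useful sketch of it. The sketch omits most streets, and we would not trust it to predict a travel time. But when we find a bridge closed, it tells us which plans to reconsider, and later experience repairs its mistakes. A model that only distributes corrections may need much less accuracy than one that supplies answers.

Source learning (Pitis 2018) uses a model in this way. Real transitions produce the TD errors, and a *source map*, the model's matrix of successor representations (Dayan 1993), sends each error to its potential causes. Pitis proved convergence when the map is accurate in an operator norm. His experiments suggested that precise maps matter little, and he left control open.

We ask how much data the map needs. Suppose we draw $N$ successors from each of $n$ state–action pairs, build the empirical model, and never update it. When $n$ is large, this model may miss almost all the probability mass of every transition. We show that it works nonetheless. The guarantees below hold with high probability over the model.

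| Task | Fixed before sampling | Guarantee | Sufficient $N$ |
|---|---|---|---|
| Asynchronous evaluation (Theorem 1) | state frequencies | convergence for all rewards and initial values | $O(H\log(nH))$ |
| Synchronous control (Theorem 2) | rewards | convergence from all initial values | $\tilde O(H^2)$ |
| Synchronous control (Theorem 3) | rewards, initial value, accuracy $\epsilon$ | relative error $\epsilon$ in $O(\log(H/\epsilon))$ backups | $\tilde O(H)$ |

The first bound is optimal up to a constant when $n\ge H$, and the second is optimal up to logarithms (Section 5). Global convergence therefore costs a factor of $H$ more in control than in evaluation.

The main difficulty is that the iterates depend on the sample and reuse it forever, so they may overfit it. Our central argument, in Section 4, shows that overfitting dies out. Any run can be compared with a simpler run that overfits at most half as many rows, and repeating the comparison leaves none.

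The paper is theoretical and tabular, and constants are not optimized.

## 2 Sampled Source Maps

Consider a finite Markov decision process (MDP) with discount $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. We call its state–action pairs *rows*. They form a set $X$ of size $n\ge2$. Row $x$ has expected reward $r(x)$ and successor distribution $P_x$, and the optimal value function is $v^*$. A Markov reward process (MRP) has one action per state.

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm. Inequalities and absolute values of vectors are entrywise, and $C,c>0$ are absolute constants.

The *sampled model* $P_0$ has independent rows, and $P_{0,x}$ is the empirical distribution of $N$ independent draws from $P_x$. Its error is $E=P-P_0$, so $\|E\|\le2$.

In an MRP, the ideal and sampled source maps are $S=(I-\gamma P)^{-1}$ and $S_0=(I-\gamma P_0)^{-1}$. After a transition from $s_t$ to $s'_t$ with reward $R_t$, source learning sets
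$$v_{t+1}=v_t+\alpha_t[S_0]_{\cdot s_t}\big(R_t+\gamma v_t(s'_t)-v_t(s_t)\big).\tag{1}$$
Its synchronous form is
$$v_{k+1}=v_k+S_0(r+\gamma Pv_k-v_k)=S_0(r+\gamma Ev_k).$$
In words, the model is solved with a corrected pseudo-reward.

This form extends to control. Let $V(y)$ be the optimal value function of the model $P_0$ under reward $y\in\mathbb R^X$. Thus $V(y)=\max_\pi S_0^\pi y$, where $S_0^\pi$ is the model's source map for the deterministic policy $\pi$, applied to the entries that $\pi$ selects. The map $V$ is monotone, positively homogeneous and $H$-Lipschitz. The control iteration is
$$v_{k+1}=V(r+\gamma Ev_k).\tag{2}$$
Each step uses one true backup $r+\gamma Pv_k$. All remaining work takes place in the model, which has at most $N$ successors per row.

### Related Work—Operator Splitting and Plug-in Planning

Iteration (2) is the operator splitting value iteration of Rakhsha et al. (2022). Their guarantees require the model to be close to the truth in total variation or $\chi^2$-divergence. In the maximum norm, the condition is $\gamma H\|E\|<1$. Pitis's condition for (1) is $\|I-S^{-1}S_0\|\le\gamma$.

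Other work changes the algorithm, by correcting the model's transitions (Rakhsha et al. 2024) or by using the model inside an implicit step (*Implicit-Euler Value Iteration* 2026). Zap Q-learning (Devraj and Meyn 2017) and expected eligibility traces (van Hasselt et al. 2021) keep refining their gains. We leave (1) and (2) unchanged and freeze the model.

The analysis of plug-in planning bounds the error of a single solve in a sampled model. There, Li et al. (2020) obtained optimal guarantees from about $H$ samples per row onward. We borrow two tools from that literature. One is the total variance bound (Azar, Munos, and Kappen 2013). The other is the replacement of a row by a scalar in order to restore independence (Agarwal, Kakade, and Yang 2020).

Jin et al. (2024) reach a prescribed accuracy with logarithmically many exact backups and $\tilde O(H^2)$ fresh samples per row. Jin et al. (2025) reuse samples by randomly perturbing intermediate solutions. Preconditioning with a subsample is also familiar in convex optimization (Shamir, Srebro, and Zhang 2014).

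Bounding overfitting by counting short descriptions is classical (Littlestone and Warmuth 1986; Dwork et al. 2015). Applied directly, it charges for every round and for every coordinate of an arbitrary initial value. The halving construction in Theorem 2 removes both charges.

## 3 Convergence

The known conditions can fail badly for sampled models. Take an MRP in which every row of $P$ is uniform. Then $\|E\|\ge2(1-N/n)$ for every sample, so
$$\|I-S^{-1}S_0\|=\gamma\|ES_0\|\ge\frac{2\gamma(1-N/n)}{1+\gamma}.$$
Pitis's condition fails whenever $N<n/(2H)$, and $\gamma H\|E\|<1$ fails whenever $N\le n/2$.

We therefore study eigenvalues instead of norms. If states are updated with frequencies $\nu_x>0$ and $D=\mathrm{diag}(\nu)$, the mean direction of (1) is $-S_0DS^{-1}(v_t-v^*)$. With the ideal map, the eigenvalues of $S_0DS^{-1}$ are exactly the $\nu_x$. A sampled map moves them only slightly.

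**Theorem 1.** Fix an MRP, positive frequencies $\nu$, and $\theta,\delta\in(0,1)$. If
$$N\ge C\theta^{-2}H\log\frac{nH}{\theta\delta},$$
then with probability at least $1-\delta$, every eigenvalue $\lambda$ of $S_0DS^{-1}$ satisfies $|\lambda-\nu_x|\le\theta\nu_x$ for some $x$.

For such a model, (1) converges to $v^*$ with probability 1, for every reward function and initial value, if:

- (a) the triples $(s_t,R_t,s'_t)$ form a finite, irreducible, aperiodic Markov chain whose stationary law draws the state from $\nu$ and the reward and successor from the MRP; and
- (b) the $\alpha_t$ are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Condition (a) covers independent transitions and a single trajectory of an ergodic MRP, with finitely valued rewards. Taking $\nu$ uniform shows that the synchronous iteration has spectral radius at most $\theta$.

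We need two lemmas, both valid for MDPs. For a complex vector $u$ on the states, let $\sigma_x(u)^2=P_{0,x}|u|^2-|P_{0,x}u|^2$, and define
$$[u]_x=\frac{\sigma_x(u)}{\sqrt H}+\frac{\|u\|}{H}.$$
For each $x$ this is a norm, and $[u]_x\le2\|u\|$.

**Lemma 1.** Fix a row $x$ and $\kappa\in(0,1]$. The inequality $|E_xu|\le\kappa[u]_x$ holds:

- (i) for a fixed real $u$, except with probability $3e^{-\kappa^2N/(6H)}$;
- (ii) for all $u$ in a fixed real-linear space of complex vectors of real dimension at most 4, except with probability $(CH/\kappa)^4e^{-c\kappa^2N/H}$.

**Proof.** We use the empirical Bernstein inequality (Audibert, Munos, and Szepesvári 2009, Theorem 1). For $N$ independent copies of a variable in an interval of length $b$, with empirical standard deviation $\sigma$, the sample mean errs by at most $\sigma\sqrt{2\ell/N}+3b\ell/N$, except with probability $3e^{-\ell}$. Taking $b=2\|u\|$ and $\ell=\kappa^2N/(6H)$ gives (i).

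For (ii), put $\eta=\kappa/(6H)$ and take an $\eta$-net of the unit sphere of the space, of size at most $(3/\eta)^4$. Apply (i), with $\kappa/4$, to the real and imaginary parts of each net point. Every unit vector then satisfies $|E_xu|\le\frac\kappa2[u]_x+3\eta\le\kappa[u]_x$. ∎

**Lemma 2.** For any model, policy $\pi$ and complex $u$, put $b=u-\gamma P_0^\pi u$. Then
$$\gamma S_0^\pi[u]\le2\|u\|+S_0^\pi|b|.$$

**Proof.** On the rows of $\pi$,
$$\gamma^2\sigma(u)^2=\gamma^2P_0^\pi|u|^2-|u-b|^2\le-(I-\gamma P_0^\pi)|u|^2+2\|u\||b|.$$
Hence $\gamma^2S_0^\pi\sigma(u)^2\le2\|u\|S_0^\pi|b|$. Since $S_0^\pi/H$ is stochastic, Jensen's inequality gives
$$\gamma S_0^\pi\sigma(u)/\sqrt H\le\sqrt{2\|u\|S_0^\pi|b|}\le\|u\|+S_0^\pi|b|.$$
The other term of $[u]$ contributes at most $\|u\|$. ∎

**Proof of Theorem 1.** Let $\Omega$ be the open set of $\lambda\in\mathbb C$ with $|\lambda-\nu_x|>\theta\nu_x$ for all $x$. On $\Omega$ define
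$$G(\lambda)=\mathrm{diag}\Big(\frac{\nu_x}{\nu_x-\lambda}\Big),\qquad B(\lambda)=S_0^{-1}-\gamma G(\lambda)E.$$
Then $\|G(\lambda)\|<1/\theta$ and $S_0DS^{-1}-\lambda I=S_0(D-\lambda I)B(\lambda)$. We must show that $B$ is invertible throughout $\Omega$. Note that row $x$ of $B$ involves only row $x$ of the model.

*A deterministic net.* Let $\eta=1/(10nH)$. Draw the horizontal and vertical lines in $\mathbb C$ at multiples of $\eta$ between $-2/\theta$ and $2/\theta$. Their preimages under the $n$ Möbius maps $\nu_x/(\nu_x-\lambda)$ are $M=O(n^2H/\theta)$ circles and lines, which cut the plane into $O(M^2)$ open regions.

There are finitely many possible models, so only finitely many $\lambda$ are eigenvalues for some model. From each region that meets $\Omega$, choose a point of $\Omega$ outside this finite set. At these net points, $B$ is invertible for every model. Each $\lambda\in\Omega$ lies in the closure of such a region, so some net point $\lambda'$ has $\|G(\lambda)-G(\lambda')\|\le2\eta$.

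*A bound at the net points.* Fix a net point and states $x,z$. The vectors annihilated by all rows of $B$ other than $x$ and $z$ form a space of complex dimension at most 2. This space is independent of row $x$ of the model. Apply Lemma 1(ii) conditionally on the other rows, with $\kappa=\theta/6$. By the assumption on $N$, its conclusion holds for all net points and all $x,z$ with probability at least $1-\delta$.

Let $e_z$ be a coordinate vector. Then $u=B^{-1}e_z$ lies in the above space for every $x$. So $b=S_0^{-1}u=e_z+\gamma GEu$ satisfies $|b|\le e_z+\gamma[u]/6$. Put $\beta=\|S_0|b|\|\ge\|u\|$. Lemma 2 gives $\beta\le H+\beta/2$. Thus $\|u\|\le2H$, and $\|B^{-1}\|\le2nH$ at every net point.

Since $\|B(\lambda)-B(\lambda')\|\le4\eta<1/(2nH)$, invertibility extends to all of $\Omega$.

*Sampled updates.* Under (a) and (b), a linear stochastic iteration with negative definite mean matrix converges almost surely to the zero of its mean direction (Tsitsiklis and Van Roy 1997, Theorem 2). All eigenvalues of $-S_0DS^{-1}$ have negative real part. By Lyapunov's theorem, it is negative definite after a linear change of coordinates. ∎

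## 4 Using the Source Map for Control

In control there is no single matrix to analyze. The policy changes during the run, and the planner chooses it using the very sample whose errors we must bound.

### Convergence from Every Initial Value

The condition $\gamma H\|E\|<1$ asks that the model be accurate on all vectors at once. The next theorem asks only that it be accurate on each fixed vector with high probability. Put
$$L=\lfloor\log_2n\rfloor+1,\qquad K=\lceil L\log_2(32H)\rceil.$$

**Theorem 2.** Fix an MDP, including its rewards, and $\delta\in(0,1)$. Let $P_0$ be any random transition model such that:

- (a) its rows are independent; and
- (b) for each row $x$ and each fixed real $u$, $\Pr\big(|E_xu|>\|u\|/(16H)\big)\le e^{-\ell}$, where $\ell\ge C(K^2\log H+\log(1/\delta))$.

Then, with probability at least $1-\delta$, iteration (2) satisfies
$$\|v_k-v^*\|\le4^{-k}\|v_0-v^*\|\qquad\text{for all }v_0\text{ and all }k\ge K.$$
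In particular, this holds for the sampled model when
$$N\ge CH^2\big(\log^2n\,\log^3H+\log(1/\delta)\big).$$

The last assertion follows from Hoeffding's inequality, which bounds the probability in (b) by $2e^{-N/(512H^2)}$. No action gap or unique optimal policy is assumed, and $v_0$ may depend on the model.

We first center the iteration. Let $\Delta(s,a)=v^*(s)-r(s,a)-\gamma P_{(s,a)}v^*$. This is a *gap vector*: it is nonnegative and vanishes at some action of every state. The errors $u_k=v_k-v^*$ satisfy
$$u_{k+1}=V(\gamma Eu_k-\Delta),\qquad V(-\Delta)=0.\tag{3}$$
Multiplying all errors by $\tau>0$ replaces $\Delta$ by $\tau\Delta$.

Given a gap vector $g$, a *path* is a sequence $q_0,\dots,q_m\in\mathbb R^X$, with values $u_i(s)=\max_a(q_i-g)(s,a)$. It *obeys* row $x$ if
$$q_{i+1}(x)=\gamma E_xu_i+\gamma P_{0,x}u_{i+1}\qquad(0\le i<m).$$
A run of (3) gives a path that obeys every row, with $q_0(s,a)=u_0(s)$.

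**Lemma 3.** Specify $J\subseteq X$, $g$, $q_0$, and the numbers $q_i(x)$ for $x\in J$ and $1\le i\le m$. Exactly one path has these data and obeys all rows outside $J$. It depends on the model only through the rows outside $J$. Changing each number in the data by at most $\zeta$ changes each $u_i$ by at most $3(3H)^m\zeta$.

**Proof.** Given $u_i$, the equations for the unspecified entries of $q_{i+1}$ define a $\gamma$-contraction. This proves the first two claims. If $\varepsilon_i$ is the norm of the change in $u_i$, then $\varepsilon_0\le2\zeta$ and $\varepsilon_{i+1}\le2\zeta+2\varepsilon_i+\gamma\varepsilon_{i+1}$. Thus $\varepsilon_{i+1}+\zeta\le3H(\varepsilon_i+\zeta)$. ∎

A *$J$-path* is a path that obeys all rows outside $J$ and has $q_0=0$ outside $J$. It is also a $J'$-path for every $J'\supseteq J$. Set
$$R=(3H)^{2K},\qquad\eta=8^{-2K}/(3H).$$
Two paths with values $u_i,u'_i$ *fool* row $x$ at time $i$ if
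$$|E_x(u_i-u'_i)|>\frac{\|u_i-u'_i\|}{16H}+\eta.\tag{4}$$

**Lemma 4.** Under (a) and (b), the following holds with probability at least $1-\delta$. Let $\tau>0$ and let $J\subseteq X$ be nonempty. Any two $J$-paths with gap vector $\tau\Delta$, length $m\le2K$, and entries bounded by $R$ in absolute value fool fewer than $|J|/3$ distinct rows of $J$.

**Proof.** For such paths, replacing the gaps by $\min(\tau\Delta,2R)$ changes no value. Round the truncated gaps, and the entries of both paths on $J$, down to multiples of $\zeta=\eta/(20R)$. We call the result, together with $J$ and $m$, a *description*.

Each rounded gap is monotone in $\tau$, so at most $2nR/\zeta+1$ rounded gap vectors occur. A description contains at most $2(2K+1)$ further numbers per row of $J$, and $\log(R/\zeta)=O(K\log H)$. Since $\log n\le K$, there are at most $\exp(CjK^2\log H)$ descriptions with $|J|=j$.

Rebuild two paths from the description by Lemma 3, and let $z_i$ be the difference of their values. Then $z_i$ is within $6R\zeta=0.3\eta$ of $u_i-u'_i$. So (4) implies
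$$|E_xz_i|>\|z_i\|/(16H).\tag{5}$$

Fix a description and condition on the model's rows outside $J$. The $z_i$ are now fixed, and the rows in $J$ are independent. Each satisfies (5) for some $i$ with probability at most $p=(2K+1)e^{-\ell}$. The probability that at least $j/3$ of them do so is at most $2^jp^{j/3}$. Summing over descriptions and over $j\ge1$ gives at most $\delta$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 4. Take any run with $u_0\ne0$ and rescale it so that $\|u_0\|=1$. Its gap vector becomes $g=\tau\Delta$. Call its path $q^0$, with values $u_i^0$, and put $y_i^0=\gamma Eu_i^0$.

*A sequence of simpler paths.* For $j=1,\dots,L$, construct $q^j$ forward in time up to $2K$, starting from $q_0^j=0$. At time $i$ set
$$y_i^j(x)=\begin{cases}\gamma E_xu_i^{j-1}&\text{if }q^j\text{ and }q^{j-1}\text{ fool }x\text{ at time }i,\\ \gamma E_xu_i^j&\text{otherwise,}\end{cases}$$
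$$u_{i+1}^j=V(y_i^j-g),\qquad q_{i+1}^j=y_i^j+\gamma P_0u_{i+1}^j.$$
Induction gives $\|u_i^j\|\le(2H)^i$ and $\|q_i^j\|\le(3H)^i\le R$ for all $j\ge0$.

Let $J_0=X$, and let $J_j$ be the set of rows fooled while constructing $q^j$. Then $q^j$ is a $J_j$-path. Moreover, for $j\ge1$, its segment up to time $i$ obeys every row not fooled before time $i$.

*The sets halve.* We claim that $|J_j|\le|J_{j-1}|/2$. Otherwise, put $h=\lfloor|J_{j-1}|/2\rfloor+1$ and let $i$ be the first time by which $h$ rows have been fooled. Choose a set $J'$ of exactly $h$ of these rows, including all those fooled before time $i$.

Up to time $i$, both $q^j$ and $q^{j-1}$ are $J$-paths for $J=J_{j-1}\cup J'$. They fool $h$ rows of $J$, and $|J|<3h$. This contradicts Lemma 4.

It follows that $J_L$ is empty. So $q^L$ is an unmodified run from zero, and $u_i^L=0$ for all $i$.

*Consecutive paths approach each other.* Put $d_i^j=\|u_i^j-u_i^{j-1}\|$ for $j\ge1$, and $d_i^0=0$. By construction,
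$$\|y_i^j-\gamma Eu_i^{j-1}\|\le\frac{d_i^j}{16H}+\eta,\qquad\|\gamma Eu_i^{j-1}-y_i^{j-1}\|\le2d_i^{j-1}.$$
Since $V$ is $H$-Lipschitz,
$$d_{i+1}^j\le d_i^j/16+2Hd_i^{j-1}+H\eta.$$

Let $w_i=\sum_{j=1}^L(32H)^{1-j}d_i^j$. Then $w_0=1$ and $w_{i+1}\le w_i/8+2H\eta$. Hence $w_i\le2\cdot8^{-i}$ for $i\le2K$. For $K\le i\le2K$ we obtain
$$\|u_i^0\|\le\sum_{j=1}^Ld_i^j\le(32H)^{L-1}w_i\le2^K8^{-i}\le4^{-i}.$$

This bound holds for every initial value at every scale, so it can be applied repeatedly. Every $k\ge K$ is a sum of integers in $[K,2K]$, which completes the proof. ∎

### Learning from Sampled Backups

The true backup in (2) can be estimated from experience. In round $k$, hold $v_k$ fixed. For each row, average the reward plus $\gamma v_k(s')$ over the first $m_k$ new transitions from that row, and use these averages in place of $r+\gamma Pv_k$. Rows may be visited in any order, and no new transitions need to be stored.

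**Corollary.** On the event of Theorem 2, this procedure converges to $v^*$ with probability 1 if rewards are bounded, every round finishes, and $m_k/\log k\to\infty$.

**Proof.** By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical rewards and transition frequencies of round $k$ converge almost surely to $r$ and $P$. Each update therefore differs from (2) by $o(1)(1+\|u_k\|)$. The exact update is $2H$-Lipschitz, so $\|u_{k+K}\|\le(4^{-K}+o(1))\|u_k\|+o(1)$. ∎

### A Fixed Initial Value

If we ask only for a given accuracy from a given start, control needs about as few samples as evaluation.

**Theorem 3.** Fix an MDP, including its rewards, an initial value $v_0$, an integer $k\ge1$, and $\delta\in(0,1)$. If $N\ge CH(k^2\log H+\log(n/\delta))$, then with probability at least $1-\delta$, iteration (2) with the sampled model satisfies
$$\|v_k-v^*\|\le5H2^{-k}\|v_0-v^*\|.$$

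The proof measures a pseudo-reward error by the most that a policy can collect from it after paying for its own suboptimality:
$$\Psi(y)=\max_{\pi,s}\big[S_0^\pi(|y|-\Delta)\big](s).$$

**Lemma 5.** In any model, $u=V(y-\Delta)$ satisfies $\|u\|\le\Psi(y)$. If $|y'|\le\gamma[u]/10+\xi$ for a scalar $\xi\ge0$, then $\Psi(y')\le\Psi(y)/2+H\xi$.

**Proof.** Monotonicity gives $u\le\Psi(y)$. A policy with zero gaps gives $u\ge-\Psi(y)$.

Fix $\pi$ and put $b=u-\gamma P_0^\pi u$. On the rows of $\pi$, optimality gives $b\ge y-\Delta$, and so $|b|\le b+2(|y|+\Delta)$. Hence $S_0^\pi|b|\le3\Psi(y)+4S_0^\pi\Delta$. By Lemma 2,
$$S_0^\pi|y'|\le\tfrac1{10}\big(5\Psi(y)+4S_0^\pi\Delta\big)+H\xi.$$
Subtract $S_0^\pi\Delta$ and maximize. ∎

**Proof of Theorem 3.** Rescale so that $\|u_0\|=1$, and put $\xi=2^{-k}/H$. The entries of the resulting path are bounded by $(3H)^k$.

Fix a row $x$. By Lemma 3 with $J=\{x\}$, rounding $q_1(x),\dots,q_k(x)$ yields at most $\exp(Ck^2\log H)$ rebuilt paths, one of which has all its values within $\xi/3$ of the true ones. Each rebuilt path is independent of row $x$. Lemma 1(i) and a union bound give, with probability at least $1-\delta$,
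$$|E_xu_i|\le[u_i]_x/10+\xi\qquad\text{for all }x\text{ and }i\le k.$$

Put $y_i=\gamma Eu_i$. Then $\Psi(y_0)\le2H$, and Lemma 5 gives $\Psi(y_{i+1})\le\Psi(y_i)/2+2^{-k}$. Therefore $\|u_k\|\le\Psi(y_{k-1})\le5H2^{-k}$. ∎

## 5 Evaluation vs Control

We now show that the different powers of $H$ in Theorems 1 and 2 are both necessary. All rewards in this section are zero, so $v^*=0$ and $\Delta=0$.

### Evaluation Needs $H\log n$ Samples

**Theorem 4.** Let $H,N\ge100$ and $\log n\ge C(1+N/H)$. For some $n$-state MRP, with probability at least $1/2$, $S_0S^{-1}$ has an eigenvalue with negative real part. In that case, the synchronous iteration diverges from some initial value. So do the expected iterates of (1), with independent uniform states and steps as in Theorem 1(b).

**Proof.** Put $h=(1-\gamma)/\gamma$, $m=\lceil2Nh\rceil$ and $p=m/N$, so that $2h\le p<1/18$. On a cycle of six states, move forward with probability $p$, move backward with probability $8p$, and otherwise stay.

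A row draws exactly $m$ forward moves and no backward moves with probability
$$\binom Nmp^m(1-9p)^{N-m}\ge e^{-18m}.$$
Suppose all six rows do so, and put $z=e^{-\mathrm i\pi/3}$. The function $s\mapsto e^{\mathrm i\pi s/3}$ is then an eigenvector of $S_0S^{-1}$, with eigenvalue
$$\lambda=\frac{h+pz+8p\bar z}{h+pz},\qquad|h+pz|^2\,\mathrm{Re}\,\lambda=h^2+5hp-3p^2<0.$$

Take $\lceil e^{108m}\rceil$ disjoint cycles, and make any remaining states absorbing. Some cycle has this sample with probability at least $1-1/e$. Both divergence claims follow from $|1-\alpha\lambda|\ge1+\alpha|\mathrm{Re}\,\lambda|$ for $\alpha>0$. ∎

### Control Needs $H^2$ Samples

**Theorem 5.** Let $H\ge100$ and $100\le N\le H^2$. There is an MDP with at most two actions per state and $\log n=O(\log^2H)$ for which, with probability at least $1/2$, iteration (2) fails to converge from some initial value.

For an MDP of this size, Theorem 2 gives global convergence once $N\ge CH^2\log^7H$.

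The construction is a feedback loop. An oscillating value at a root state makes many small cells alternate between two policies. Alternation lets some cells sustain an extra oscillation of adjustable size. A tree then amplifies these oscillations enough to drive the root.

**Proof.** If $N<C_1H\log^2H$, for a constant $C_1$ chosen below, use Theorem 4. Otherwise we construct a cycle $u\ne u'$ of period two. Such a cycle is a solution of
$$\begin{aligned}u(s)&=\gamma\max_a\big[Pu'+P_0(u-u')\big](s,a),\\ u'(s)&=\gamma\max_a\big[Pu+P_0(u'-u)\big](s,a).\end{aligned}\tag{6}$$

*The MDP.* Take a complete $N$-ary tree of depth $d$. Each internal node has one action, which moves to a uniformly random child. Each leaf is the state $(1,-1)$ of its own *cell*, whose four states are $(i,j)\in\{\pm1\}^2$. Put
$$m=\lfloor N/2\rfloor,\qquad f=\frac mN-\frac12\Big(\frac1\gamma-1+\frac1N\Big).$$
The transitions from $(i,j)$ are:

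| | probability $1/N$ | probability $f$ | otherwise |
|---|---|---|---|
| action 1 | root | $(i,-i)$ | $(i,i)$ |
| action 2 | root | $(-j,j)$ | $(j,j)$ |

We first solve (6) inside each cell with the root values held at $u=1$ and $u'=-1$.

*Special cells.* Call a cell *special* if each of its eight rows draws its probability-$f$ successor exactly $m$ times, each action-1 row draws the root once, and no action-2 row draws the root.

An empirical distribution $Q$ on three outcomes has probability at least $(N+1)^{-3}e^{-N\,\mathrm{KL}(Q\|P_x)}$ (Cover and Thomas 2006, Theorem 11.1.4). Here $\mathrm{KL}\le\chi^2=O(H^{-2}+N^{-1})=O(1/N)$, because $N\le H^2$. So a cell is special with probability $p_*\ge cN^{-24}$.

Let $\rho\in(0,1)$ solve $\rho=\gamma\big(1/N+(1-1/N)\rho\big)$. In a special cell, try
$$u(i,j)=\rho+ti,\qquad u'(i,j)=\rho+tj.$$
With $\beta=1-(2m+1)/N$, direct substitution gives the brackets in (6):

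| | action 1 | action 2 |
|---|---|---|
| first equation | $(\rho+ti)/\gamma$ | $\rho/\gamma-2/N+\beta tj$ |
| second equation | $\rho/\gamma-2/N+\beta ti$ | $(\rho+tj)/\gamma$ |

Since $|\beta|\le1$, both equations hold for every $|t|\le1/(2N)$. The *amplitude* $w=(u-u')/2$ at the cell's leaf is $t$.

*Other cells.* Call a cell *regular* if each of its rows satisfies $|E_xz|\le[z]_x/10$ for every real $z$. It is enough to check vectors supported on the row's three successors. By Lemma 1(ii), a cell is irregular with probability at most $CH^4e^{-cN/H}$.

We claim that a regular cell has a solution with $|w|\le2$. Consider the five-state model consisting of the cell and an absorbing root. Given pseudo-rewards $y,y'$ on the cell's rows, extend them by $1/H$ and $-1/H$ at the root. Put $u=V(y)$, $u'=V(y')$, and
$$T(y,y')=(\gamma Eu',\gamma Eu).$$
A fixed point of $T$ solves (6) in the cell with the required root values.

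Suppose $(y,y')=\tau T(y,y')$ for some $\tau\in[0,1]$. Lemma 5 with $\xi=1/H$ gives $\Psi(y)\le\Psi(y')/2+1$, and the same with $y,y'$ exchanged. So both are at most 2, which bounds $y,y',u,u'$ by 2. Schaefer's theorem states that a continuous map of a Euclidean space has a fixed point when all solutions of these scaled equations are uniformly bounded. This proves the claim.

Select one solution for each possible regular sample, using $t=0$ in special cells. Let $g_\ell$ be the selected amplitude at leaf $\ell$, with $g_\ell=0$ for an irregular cell. The $g_\ell$ are independent, identically distributed, bounded by 2 in absolute value, and independent of the tree's rows.

*The tree.* At internal nodes, with $\bar u=(u+u')/2$, equation (6) reads
$$w=\gamma(2P_0-P)w,\qquad\bar u=\gamma P\bar u.$$
The root amplitude is therefore $\sum_\ell\omega_\ell w(\ell)$, where $\omega_\ell$ is the product of the entries of $\gamma(2P_0-P)$ on the way to $\ell$.

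A row of $2P_0-P$ at an internal node has $N$ entries $(2b-1)/N$, where each count $b$ is $\mathrm{Binomial}(N,1/N)$. These entries sum to 1, and their squares have expected sum at most $5/N$. Their absolute values sum to at most 3, with mean $1+2(1-1/N)^N\ge3/2$. Independence between levels gives
$$\sum_\ell\omega_\ell=\gamma^d,\quad\mathbb E\sum_\ell\omega_\ell^2\le1,\quad\sum_\ell|\omega_\ell|\le3^d,\quad\mathbb E\sum_\ell|\omega_\ell|\ge1.4^d.$$

Define
$$Z=\sum_\ell\omega_\ell g_\ell,\qquad Y=\frac1{2N}\sum_{\ell\text{ special}}|\omega_\ell|.$$
Then $\mathbb EZ^2\le(\mathbb Eg_\ell)^2+\mathrm{Var}(g_\ell)\le4$ and $\mathbb EY\ge1.4^dp_*/(2N)$. Choose $d=O(\log N)$ so that $\mathbb EY\ge4$. The variable $Y-|Z|-1$ has mean at least 1 and is at most $3^d$, so it is positive with probability at least $3^{-d}$.

For large enough $C_1$, the probability of any irregular cell is at most $N^dCH^4e^{-cN/H}\le3^{-d}/2$. Thus, with probability at least $3^{-d}/2$, all cells are regular and $Y\ge1+|Z|$.

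*Closing the loop.* On this event, varying the parameters $t$ of the special cells gives every root amplitude in $[Z-Y,Z+Y]$. Choose them so that it equals 1.

It remains to match the mean value at the root. Adding $\mu$ to both root values and $\rho\mu$ to all cell values preserves the cell equations and all amplitudes. If $A$ is the average of $\bar u$ over the leaves before this shift, the tree requires $\mu=\gamma^d(A+\rho\mu)$, which has a solution. We have solved (6) with $u-u'=2$ at the root.

Finally, take $2\cdot3^d$ disjoint copies of this MDP. With probability at least $1-1/e$, one of them has such a cycle. The total size satisfies $\log n=O(d\log N)=O(\log^2H)$. ∎

## 6 Properties of Frozen Models

### Tolerance of Bias

Theorem 2 distinguishes a model's bias from its noise. Suppose the samples come from a fixed simulator $P'$ with $\|P-P'\|\le1/(32H)$. Hoeffding's inequality still gives condition (b), with a larger constant in $N$. A bias of order $1/H$, as allowed by the earlier conditions, can therefore be combined with sampling noise that puts the model at total variation distance close to 1 from the truth.

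### Reward Invariance

In evaluation, one sampled map serves all rewards, because the eigenvalues in Theorem 1 do not involve $r$. In control, rewards chosen after seeing the model can destabilize it unless $N$ is of order $n$.

To see this, let a hub move uniformly to one of $m\ge2N$ leaves. Each leaf can return to the hub or move to an absorbing sink. Give reward $-1$ for moving to the sink from a sampled leaf, reward $-1$ for returning from an unsampled leaf, and reward 0 otherwise. Near $v^*=0$, iteration (2) is linear. If a fraction $\phi\le1/2$ of the leaves was sampled, each step after the first multiplies the hub's value by
$$-\frac{\gamma^2(1-\phi)}{1-\gamma^2}.$$
The fixed point is unstable when $\gamma^2>2/3$.

## 7 Conclusion

A frozen sampled model can guide value learning to the exact answer while containing almost none of the true transitions. Up to logarithms, the worst-case number of samples per row is $H$ for evaluation at fixed frequencies and $H^2$ for globally convergent synchronous control with fixed rewards.

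Three cases remain open. Theorem 1 does not cover priorities that adapt to the model. Our control results replan once per round, and do not cover replanning after every transition. Finally, the lower bound for control uses undamped steps and an initial value chosen after the sample. Theorem 3 shows that $\tilde O(H)$ samples reach a prescribed accuracy from a fixed start, but we do not know whether they guarantee convergence of the entire infinite run.
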